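# Natural Selection Eliminates Momentum Away from Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is a model of intergenerational memory that speeds up the replicator dynamic. We make the momentum coefficient heritable and ask whether natural selection keeps it. In the continuous limit it does: higher momentum, if initially independent of strategy, never falls below its initial share. At any fixed small learning rate the long-run outcome is different. On every analytic fitness landscape the population eventually moves as if only the least momentum were present. In a generic matrix game, either the population converges to a Nash equilibrium or the least momentum takes over. It also takes over in rock-paper-scissors and, unless a single strategy fixes, under white or positively correlated environmental noise. For small momenta this conclusion can reverse, and the threshold is an environmental autocorrelation of −1/2. These results are global and allow any number of strategies and momentum values.

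## 1 Introduction

The replicator equation describes natural selection, and momentum is a standard way to speed up gradient descent. Harper and Safyan [1] put the two together. They read Polyak momentum [2] as a decaying memory passed between generations, such as an epigenetic mark. In the continuous limit, they showed, momentum $\beta$ speeds up the dynamic by a factor $1/(1-\beta)$. They suggested that this acceleration could account for the origin and persistence of such mechanisms.

Their whole population shares one value of $\beta$, so their model cannot test the suggestion. A trait that helps a population adapt may still lose in competition within that population. We therefore let types with the same strategy and different momenta compete, with no fitness cost attached to momentum.

Two effects appear. At first order in the learning rate $\alpha$, high momentum gains because it moves into successful strategies sooner. At second order it loses, because it amplifies fluctuations in growth. The first effect is constrained by a conservation law, while the second accumulates for as long as selection acts.

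Several lines of work are related. The cost of fluctuating growth is the classical geometric mean principle [3]. Our conclusion resembles the reduction principles for recombination, mutation and dispersal [4, 5], which concern mixing between types or places. Models of non-genetic inheritance usually transmit a phenotype [6, 7, 8]. In one such model, Mattingly [8] finds that under weak selection longer memory is better whenever the environment is nonnegatively correlated, and we find the opposite for momentum. Game dynamics with prescribed adaptation rates or inertia are studied in [9, 10, 11].

The closest calculations come from machine learning. Kunin et al. [12] show that finite learning rates break the conservation laws of gradient flow. The coefficient $\kappa(\beta)$ below appears in modified equations for momentum [13, 14], whose error bounds hold on bounded time intervals. Deciding extinction requires an estimate for all time, with an error that is small relative to the selection a given strategy actually experiences.

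We contribute (1) such an estimate for all analytic landscapes, (2) a dichotomy between equilibrium and loss of momentum for generic games, and (3) almost sure exclusion theorems in random environments. To our knowledge, selection on the momentum coefficient of this dynamic has not been studied before.

## 2 Preliminaries

We recommend [15] for background on evolutionary games.

### 2.1 The Replicator Dynamic with Momentum

Let $X$ be a distribution over $n\ge2$ strategies and $f(X)\in\mathbb R^n$ a fitness landscape. Write
$$\bar f=X\cdot f,\qquad G_i=f_i-\bar f,\qquad F_i=X_iG_i .$$
The replicator equation is $\dot X=F(X)$. The dynamic of [1], with learning rate $\alpha$ and momentum $\beta$, is
$$Z'=\beta Z+F(X),\qquad X'=X+\alpha Z'. \tag{1}$$
The variant in which $F$ is divided by a nonvanishing $\bar f$ is obtained by replacing $f$ with $f/\bar f$. A state is a *rest point* if $F=0$, and a *Nash equilibrium* if every $G_i\le0$.

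### 2.2 Generic Games

For a matrix game $f(X)=AX$, let $A_S$ be the principal submatrix on a set $S$ of strategies. We call $A$ *generic* if the following hold for every nonempty $S$.

- **(G1)** $A_S$ is invertible, and $A_S^{-1}\mathbf 1$ has nonzero entries and nonzero sum. Let $p^S$ be this vector, scaled to have sum one and extended by zeros. It need not lie in the simplex.
- **(G2)** The Jacobian $J^S=DF(p^S)$, acting on vectors of sum zero, has no eigenvalue on the imaginary axis.
- **(G3)** No complex eigenvector of $J^S$ has a zero coordinate in $S$.

We show in the supplement that these conditions hold outside a proper algebraic set of matrices.

## 3 Evolutionary Dynamics with Heritable Momentum

Fix momenta $0\le\beta_1<\dots<\beta_m=B<1$, with $m\ge2$. Let $x_{ia}$ be the frequency of the type with strategy $i$ and momentum $\beta_a$. Its marginals are $X_i=\sum_ax_{ia}$ and $W_a=\sum_ix_{ia}$. Each type follows Equation 1 with its own momentum:
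$$z_{ia}'=\beta_az_{ia}+x_{ia}g_i,\qquad x_{ia}'=x_{ia}+\alpha z_{ia}',\qquad g_i=G_i(X)-\sum_{l,b}\beta_bz_{lb}. \tag{2}$$

The last term in the excess fitness $g_i$ is forced. It is the only correction common to all types that keeps the frequencies summing to one. It vanishes when all momenta agree, and then $X$ and $Z_i=\sum_az_{ia}$ satisfy Equation 1.

We index generations by $k$. Throughout, every $x_{ia}(0)$ is positive and $z(0)=0$. All proofs are in the supplement.

**Theorem 1.** *Suppose that $\max_if_i-\min_if_i\le M$ in every generation and that $\alpha M\le(1-\sqrt B)^2$. Then the population stays in the interior of the simplex, and*
$$\left|\frac{x_{ia}(k+1)}{x_{ia}(k)}-1\right|\le\frac{\alpha M}{1-\sqrt B}.$$

We assume this bound on $\alpha$ from now on.

### 3.1 The Continuous Limit Favors Momentum

Let $f$ be Lipschitz and put $c_a=1/(1-\beta_a)$. As $\alpha\to0$, trajectories converge on bounded intervals of $t=\alpha k$ to solutions of
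$$\dot x_{ia}=c_ax_{ia}(f_i-f^*),\qquad f^*=\frac{\sum_{i,a} c_ax_{ia}f_i}{\sum_{i,a} c_ax_{ia}}. \tag{3}$$

**Theorem 2.** *Suppose that $x_{ia}(0)=X_i(0)W_a(0)$. Then the solution of Equation 3 satisfies*
$$\sum_{b\ge a}W_b(t)\ \ge\ \sum_{b\ge a}W_b(0)\qquad(a\ge2,\ t\ge0),$$
*with strict inequality whenever $X(t)\ne X(0)$.*

This supports the suggestion of [1] on every landscape. Note, however, that Equation 3 conserves the quantities
$$\Lambda_{iab}=(1-\beta_a)\log x_{ia}-(1-\beta_b)\log x_{ib}.$$
When $\alpha>0$, the long-run outcome depends on how these quantities drift.

## 4 Effect of Selection on Momentum

### 4.1 The Cost of Momentum

Define
$$\kappa(\beta)=\frac{1+\beta}{2(1-\beta)^2},\qquad V_i(K)=\sum_{k<K}g_i(k)^2 .$$
The function $\kappa$ is increasing, and $V_i$ measures the total selection experienced by strategy $i$.

**Theorem 3.** *Let $f$ be real analytic on a neighborhood of the simplex. For every $\epsilon>0$ there are $\alpha_0,C>0$ such that, for all $\alpha\le\alpha_0$, all initial states and all $i,a,b,K$,*
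$$\Big|\Lambda_{iab}(K)-\Lambda_{iab}(0)+\alpha^2\big(\kappa(\beta_a)-\kappa(\beta_b)\big)V_i(K)\Big|\le\epsilon\alpha^2V_i(K)+C\alpha. \tag{4}$$
*Consequently, for sufficiently small $\alpha$ and every initial state:*

1. *For each strategy $i$, either $V_i(\infty)<\infty$ or $x_{ia}(k)\to0$ for all $a\ge2$.*
2. *We have $z_{ia}(k)\to0$ for all $i$ and all $a\ge2$. The marginals $(X,Z)$ satisfy Equation 1 with $\beta=\beta_1$, up to an error tending to zero.*

Equation 4 is more than a Taylor expansion. An excess fitness that oscillates at frequency $\omega$ imposes a cost proportional to
$$\kappa(\beta,\omega)=\frac{1+\beta}{2|1-\beta e^{\mathrm i\omega}|^2}. \tag{5}$$
This increases with $\beta$ at $\omega=0$ but decreases at $\omega=\pi$, so rapid oscillation must be excluded. It is not enough that $g_i$ changes by $O(\alpha)$ per generation, since $g_i$ may be far smaller than $\alpha$ while other strategies keep moving. We use analyticity to control the oscillations of $g_i$ relative to its own size.

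### 4.2 Equilibrium or Extinction

In a generic game, a strategy can escape selection only if the whole population comes to rest.

**Theorem 4.** *Let $A$ be generic. There is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and every initial state, $X(k)$ converges to a Nash equilibrium or $W_1(k)\to1$.*

No assumption is made about the attractor, which may be periodic, heteroclinic or chaotic. The rock-paper-scissors landscape studied in [1] is not generic, but it can be treated directly.

**Theorem 5.** *Let $f(X)=(X_2-X_3,\ X_3-X_1,\ X_1-X_2)$. There is $\alpha_0>0$ such that $W_1(k)\to1$ whenever $\alpha\le\alpha_0$ and $X(0)\ne(\frac13,\frac13,\frac13)$.*

Together with Theorem 2, this shows that the limits of small learning rate and long time do not commute.

## 5 Noise can remove momentum or select for it

An equilibrium might shelter momentum, but real environments fluctuate. Replace $f_i(X)$ in generation $k$ by $f_i(X)+\xi_i(k)$. We assume that $\xi$ is uniformly bounded and adapted to a filtration $\mathcal F_k$, with
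$$\mathbb E[\xi(k+1)\mid\mathcal F_k]=\rho\,\xi(k),\qquad \operatorname{Cov}[\xi(k+1)\mid\mathcal F_k]=(1-\rho^2)\operatorname{diag}(\sigma_i^2),$$
where $|\rho|<1$ and every $\sigma_i>0$. For example, the $\xi_i$ may be independent Markov chains on $\{\pm\sigma_i\}$ that switch with probability $(1-\rho)/2$. Strategy $i$ *fixes* if $X_i(k)\to1$.

**Theorem 6.** *Let $f$ be continuous and put $M_f=\max_{X,i,l}|f_i(X)-f_l(X)|$. In each case below, the conclusion holds almost surely, for all sufficiently small $\alpha$ and every initial state.*

1. *If $\rho\ge0$, then some strategy fixes or $W_1(k)\to1$.*
2. *If $\rho>-1/2$ and $B$ is sufficiently small, then some strategy fixes or $W_1(k)\to1$.*
3. *If $\rho<-1/2$, $\ 3M_f^2<(-1-2\rho)\min_i\sigma_i^2$, and $B$ is sufficiently small, then some strategy fixes or $W_m(k)\to1$.*

*If no vertex of the simplex is a Nash equilibrium of $f$, then for small $\alpha$ fixation has probability zero.*

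The hawk-dove landscape used in [1] to illustrate acceleration has no pure equilibrium. With white noise of any fixed positive size and a small enough learning rate, it loses every momentum except the least.

## 6 Discussion

Acceleration can explain an initial spread of momentum, but it does not ensure persistence. In a generic game with a small learning rate, extra momentum survives only if the population converges, and then it has nothing left to accelerate. In a random environment it can win when the last generation is a misleading guide to the next. There its benefit is to damp fluctuations.

These conclusions concern momentum applied to frequencies, as in [1], in an infinite population without mutation or recombination. Our thresholds $\alpha_0$ are not explicit. We do not know whether Theorem 3 holds for all smooth landscapes, and we have not treated Nesterov momentum.

## Broader Impact discussion

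This work is theoretical, and we foresee no direct societal effects. It cautions against inferring that a mechanism is favored by selection from the fact that it speeds up adaptation.

## 7 Supplemental Material

Constants may depend on the landscape, the momenta and the noise. They never depend on $\alpha$, the time or the initial state.

### 7.1 Proof of Theorem 1

Put $r_{ia}(k)=x_{ia}(k+1)/x_{ia}(k)-1$ and $r_{ia}(-1)=0$. Equation 2 becomes
$$r_{ia}(k)=\beta_a\frac{r_{ia}(k-1)}{1+r_{ia}(k-1)}+\alpha g_i(k). \tag{6}$$
Let $\delta=\alpha M/(1-\sqrt B)$, so that $\delta\le1-\sqrt B$. Suppose that all $r_{ia}(k-1)$ lie in an interval of length $\delta$ containing zero, so that $x(k)$ is again positive.

The first terms on the right of Equation 6 then lie in an interval of length $B\delta/(1-\delta)\le\sqrt B\,\delta$. The second terms lie in an interval of length $\alpha M=(1-\sqrt B)\delta$. Hence the $r_{ia}(k)$ lie in an interval of length $\delta$. This interval contains zero because $\sum x_{ia}(k)r_{ia}(k)=0$. Induction completes the proof. ∎

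In particular, $1+r\ge\sqrt B$, and $g$ and $z$ are uniformly bounded. Equation 6 also gives $|r_{ia}(k)|\le\sqrt B\,|r_{ia}(k-1)|+\alpha|g_i(k)|$, so $g_i\to0$ implies $r_{ia}\to0$.

### 7.2 Proof of Equation 3 and Theorem 2

Write the velocity update as $z'=N(x)z+\Phi(x)$, where
$$(N(x)z)_{ia}=\beta_az_{ia}-x_{ia}\sum_{l,b}\beta_bz_{lb},\qquad \Phi_{ia}=x_{ia}G_i .$$
Suppose that $\sum z_{ia}=0$. The positive and negative parts of $(\beta_az_{ia})$ then have masses $\mu_\pm\le B\|z\|_1/2$. Therefore
$$\|N(x)z\|_1\le\mu_++\mu_-+|\mu_+-\mu_-|\le B\|z\|_1. \tag{7}$$
For fixed $x$, the update has the fixed point $z^*_{ia}(x)=c_ax_{ia}(f_i-f^*)$. This is Lipschitz in $x$, and $x$ moves by $O(\alpha)$ per step, so
$$\|z(k)-z^*(x(k))\|_1\le C(B^k+\alpha). \tag{8}$$
Gronwall's inequality now gives convergence to Equation 3.

For Theorem 2, put $\theta_i=\int_0^t(f_i-f^*)$ and $\Psi(c)=\sum_iX_i(0)e^{c\theta_i}$. Then $W_a(t)=W_a(0)\Psi(c_a)$. If $\theta=0$, then $x(t)=x(0)$.

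Otherwise $\Psi$ is strictly convex with $\Psi(0)=1$, so $(\Psi(c)-1)/c$ is strictly increasing. The differences $W_a(t)-W_a(0)$ sum to zero. Hence the first is negative, the last is positive, and their sign changes once. Every proper tail sum is therefore positive. ∎

### 7.3 Proof of Theorem 3

Extend sequences by zero to negative times, and write
$$\|g\|_K^2=\sum_{k<K}g(k)^2,\qquad (H_\beta g)(k)=\sum_{j\ge0}\beta^jg(k-j),\qquad (\nabla g)(k)=g(k)-g(k-1).$$
Note that $\|H_\beta g\|_K\le\|g\|_K/(1-\beta)$.

**Lemma 1.** *For any bounded, possibly time-dependent landscape and small $\alpha$,*
$$(1-\beta_a)\log\frac{x_{ia}(K)}{x_{ia}(0)}=\alpha\sum_{k<K}g_i(k)-\alpha^2\,\frac{1+\beta_a}{2}\|H_{\beta_a}g_i\|_K^2+O\big(\alpha^3\|g_i\|_K^2+\alpha\big).$$

*Proof.* Drop the indices. Put $u=\log(1+r)=O(\alpha)$ and $\psi(u)=e^u-1-u\ge0$. Equation 6 says exactly that
$$\alpha g(k)=u(k)-\beta u(k-1)+\psi(u(k))+\beta\psi(-u(k-1)). \tag{9}$$
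Applying $H_\beta$ gives $\|\alpha H_\beta g-u\|_K\le C\alpha\|u\|_K$. Hence $\|u\|_K=\alpha(1+O(\alpha))\|H_\beta g\|_K$.

Now sum Equation 9 over $k<K$. The linear terms give $(1-\beta)\log(x(K)/x(0))+\beta u(K-1)$. The remaining terms give $\frac{1+\beta}2(1+O(\alpha))\|u\|_K^2+O(\alpha^2)$. ∎

The next lemma is the main step. Using a chain of ideals to control oscillation is an established idea for vector fields [16]. Here we apply it to a map with fast variables, treating $\alpha$ as a coordinate.

**Lemma 2.** *Let $f$ be analytic. For every $\epsilon>0$ there are $\alpha_0,C_\epsilon>0$ such that*
$$\|\nabla g_i\|_K\le\epsilon\|g_i\|_K+C_\epsilon$$
*for all $\alpha\le\alpha_0$, all initial states and all $K$.*

*Proof.* Regard Equation 2 as an analytic map $T$ of $\zeta=(x,z,\alpha)$ on the affine space $\sum x_{ia}=1$, $\sum z_{ia}=0$. Regard $g=g_i$ as an analytic function of $\zeta$. The set
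$$\mathcal K=\{(x,z^*(x),0): x\text{ in the closed simplex}\}$$
is compact and consists of fixed points of $T$. At $p\in\mathcal K$, the derivative $DT(p)$ is block triangular in the order $(\alpha,x,z)$, with diagonal blocks $1$, $I$ and $N(x)$. By Equation 7, each eigenvalue equals $1$ or has modulus at most $B$.

*Step 1: a local recurrence.* Let $\mathcal O$ be the Noetherian local ring of real analytic germs at $p$, with maximal ideal $\mathfrak m$. Put $U\varphi=\varphi\circ T$. The ideal $\mathfrak a=(g,Ug,U^2g,\dots)$ is generated by $g,\dots,U^dg$ for some $d$. By the Artin–Rees lemma [17], there is $\ell\ge1$ with $\mathfrak a\cap\mathfrak m^\ell\subset\mathfrak m\mathfrak a$.

Let $\chi$ be the characteristic polynomial of $U$ on the finite-dimensional space $\mathcal O/\mathfrak m^\ell$. On $\mathfrak m^j/\mathfrak m^{j+1}$, the operator $U$ is the $j$th symmetric power of the transpose of $DT(p)$. The roots of $\chi$ are thus products of eigenvalues of $DT(p)$, so its only root on the unit circle is $1$.

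By the Cayley–Hamilton theorem, $\chi(U)g\in\mathfrak a\cap\mathfrak m^\ell$. Hence, near $p$,
$$\chi(U)g=\sum_{j=0}^dh_j\,U^jg,\qquad h_j(p)=0. \tag{10}$$

*Step 2: a local estimate.* On the unit circle, consider the continuous functions
$$q_\eta(t)=\frac{(1-t^{-1})\overline{\chi(t)}}{|\chi(t)|^2+\eta}.$$
Since $\chi$ vanishes there only at $1$, we have $q_\eta\chi\to1-t^{-1}$ uniformly as $\eta\downarrow0$. By Weierstrass approximation there is a Laurent polynomial $q$ such that $E(t)=1-t^{-1}-q(t)\chi(t)$ satisfies $|E|\le\epsilon$ on the circle.

Let $\tau$ be the forward shift of sequences. Along a trajectory,
$$\nabla g=E(\tau)g+q(\tau)\chi(\tau)g.$$
Choose a neighborhood $\Omega_p$ on which Equation 10 holds and $\|q\|_1\sum_j\sup|h_j|\le\epsilon$. Here $\|q\|_1$ is the sum of the moduli of the coefficients. Choose $L_p$ larger than $d$ plus the largest absolute exponent in $q$ or $E$.

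Let $\mathcal I$ be an interval of times, and let $\mathcal I^+$ be its enlargement by at least $L_p$ on each side. If $\zeta(k)\in\Omega_p$ throughout $\mathcal I^+$, then
$$\|\nabla g\|_{\ell^2(\mathcal I)}\le2\epsilon\|g\|_{\ell^2(\mathcal I^+)}. \tag{11}$$
Indeed, Parseval's identity, applied to $g$ restricted to $\mathcal I^+$, bounds the term $E(\tau)g$. Equation 10 and the triangle inequality bound the other term.

*Step 3: patching.* Cover $\mathcal K$ by finitely many $\Omega_p$, and let $L$ be the largest of the corresponding $L_p$. There is $\lambda>0$ such that every ball of radius $\lambda$ centered on $\mathcal K$ lies in one of these sets. By Equation 8 and Theorem 1, there are $k_0$ and $\alpha_0$ such that, for $\alpha\le\alpha_0$, any $3L$ consecutive states after time $k_0$ lie in such a ball.

Partition the times after $k_0+L$ into intervals of length $L$, and sum the squares of Equation 11. Each time belongs to at most three enlarged intervals. Since $g$ is bounded, we obtain $\|\nabla g\|_K^2\le12\epsilon^2\|g\|_K^2+C(k_0+L)$. Rescaling $\epsilon$ proves the lemma. ∎

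We now prove the theorem. The identity
$$H_\beta g=\frac{g}{1-\beta}-\frac{\beta}{1-\beta}H_\beta\nabla g$$
and Lemma 2 give
$$\tfrac{1+\beta}2\|H_\beta g_i\|_K^2=(\kappa(\beta)+O(\epsilon))V_i(K)+O_\epsilon(1).$$
Subtract the formulas of Lemma 1 for $a$ and $b$. The sums of $g_i$ cancel, and Equation 4 follows after rescaling $\epsilon$ and decreasing $\alpha_0$.

Take $\epsilon<\kappa(\beta_2)-\kappa(\beta_1)$ and $a\ge2$. If $V_i(\infty)=\infty$, then $(1-\beta_a)\log x_{ia}\le\Lambda_{ia1}\to-\infty$. This proves part 1.

If instead $V_i(\infty)<\infty$, then $g_i\to0$ and so $r_{ia}\to0$. In both cases $z_{ia}(k+1)=x_{ia}(k)r_{ia}(k)/\alpha\to0$. Thus $\sum_a\beta_az_{ia}=\beta_1Z_i+o(1)$. Since $\sum_iZ_i=0$, we get $g_i=G_i(X)+o(1)$. Summing Equation 2 over $a$ proves part 2. ∎

### 7.4 Proof of Theorem 4

**Lemma 3.** *Conditions (G1)–(G3) hold outside a proper algebraic set.*

*Proof.* Fix $S$ and $i\in S$, and write $J=J^S$. Condition (G2) holds if no two eigenvalues of $J$, possibly equal, sum to zero. Condition (G3) holds at coordinate $i$ if the functionals $v\mapsto(J^jv)_i$, $0\le j\le n-2$, are independent. These requirements and (G1) say that certain rational functions of $A$ are nonzero. It therefore suffices to give one example for each pair $(S,i)$.

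Let $p$ be uniform on $S$, and choose distinct $\lambda_j>0$ for $j\ne i$. Define $A$ on a basis by
$$Ap=\mathbf 1+\sum_{j\notin S}\lambda_je_j,\qquad A(e_j-e_i)=\begin{cases}|S|\lambda_j(e_j-e_i),&j\in S\setminus\{i\},\\-|S|\lambda_je_i,&j\notin S.\end{cases}$$
Then (G1) holds for $S$, with $p^S=p$. The formula
$$(Jv)_l=v_lG_l(p)+p_l\big((Av)_l-v\cdot Ap-p\cdot Av\big)$$
gives $J(e_j-e_i)=\lambda_j(e_j-e_i)$ for every $j\ne i$. Both remaining requirements follow, the second from a Vandermonde determinant. ∎

The same formula shows that $G_l(p^S)$ is an eigenvalue of $J^S$ when $l\notin S$. For generic $A$ it is therefore nonzero.

The next proof finds a singular point on an invariant variety, a method familiar from algebraic foliations [18]. We use Seidenberg's theorem [19]: in a Noetherian ring containing $\mathbb Q$, the minimal primes over an ideal stable under a derivation are also stable.

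**Lemma 4.** *Let $A$ be generic. A solution of $\dot X=F(X)$ in the simplex along which some $G_i$ vanishes identically is constant.*

*Proof.* Suppose that the solution is not constant, and let $Y$ be its Zariski closure in $\mathbb P^{n-1}(\mathbb C)$. Put $\partial=\sum_jy_j(Ay)_j\,\partial/\partial y_j$. For a homogeneous polynomial $P$, Euler's identity gives
$$\frac d{dt}P(X)=(\partial P)(X)-(\deg P)\,\bar f\,P(X).$$
So the homogeneous ideal of $Y$ is stable under $\partial$. Each ideal $(y_j)$ is stable as well.

Start with a component of $Y$ of positive dimension. Intersect it with a coordinate hyperplane that does not contain it, and take a component of the intersection. The dimension falls by one, and the ideal remains stable by Seidenberg's theorem. Repeating this, we reach a point $[y]\in Y$ with stable ideal. Then $(y_j(Ay)_j)_j$ is proportional to $y$. By (G1), $[y]=[p^S]$, where $S$ is the support of $y$.

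Work in the chart $\sum y_j=1$. The polynomial $G_i$ vanishes on $Y$, so $G_i(p^S)=0$ and hence $i\in S$. The Zariski tangent space of $Y$ at $p^S$ is nonzero. It is invariant under $J^S$: if $P$ vanishes on $Y$, so does its derivative along $F$, whose differential at $p^S$ is $dP\circ J^S$.

Finally, $X_i$ is constant along the solution, and so on $Y$. The tangent space therefore lies in $\{v_i=0\}$. It contains an eigenvector of $J^S$, contradicting (G3). ∎

**Lemma 5.** *Let $A$ be generic and $\alpha$ sufficiently small. Suppose that a two-sided sequence in the simplex satisfies*
$$X(k+1)=X(k)+\alpha\sum_{j\ge0}\beta_1^jF(X(k-j)), \tag{12}$$
*and that some $G_i$ vanishes along it. Then the sequence is constant.*

*Proof.* Otherwise take nonconstant examples $X^\nu$ with $\alpha_\nu\to0$ and the same $i$. Interpolate them linearly in the time $t=\alpha_\nu k$. Their slopes are $c_1F(X^\nu)+O(\alpha_\nu)$. After arbitrary time shifts, subsequences converge locally uniformly to solutions of $\dot X=c_1F(X)$ with $G_i=0$. By Lemma 4 these limits are rest points.

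By (G1) there are finitely many rest points, and the steps of $X^\nu$ are $O(\alpha_\nu)$. So along a subsequence there is one rest point $p$ with $0<\delta_\nu=\sup_k|X^\nu(k)-p|\to0$.

Put $v^\nu=(X^\nu-p)/\delta_\nu$, and shift time so that $|v^\nu(0)|\ge1/2$. These functions are bounded by one and have slopes $c_1DF(p)v^\nu+O(\alpha_\nu+\delta_\nu)$. A subsequence converges to a nonzero solution of $\dot v=c_1DF(p)v$ that is bounded on $\mathbb R$. This contradicts (G2). ∎

We now prove the theorem. If every $V_i(\infty)$ is infinite, Theorem 3 gives $W_1\to1$. Otherwise $G_i(X(k))\to0$ for some $i$.

Any sequence of times tending to infinity has a subsequence $k_\nu$ along which $X(k_\nu+\cdot)$ converges pointwise. By part 2 of Theorem 3 the limit satisfies Equation 12. By Lemma 5 it is constant, and hence a rest point. Thus $X(k+1)-X(k)\to0$, and $X(k)$ has finitely many limit points. It follows that $X(k)$ converges, say to $p$.

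Equation 6 gives $r_{la}(k)\ge\sqrt B\min(r_{la}(k-1),0)+\alpha g_l(k)$, and $g_l\to G_l(p)$. If $G_l(p)>0$, then $\liminf r_{la}>0$ and $x_{la}$ is unbounded, which is impossible. So $p$ is a Nash equilibrium. ∎

### 7.5 Proof of Theorem 5

Suppose that $W_1\not\to1$. By Theorem 3 and symmetry, we may assume that $G_1=X_2-X_3\to0$. A solution of Equation 12 with $X_2=X_3$ has $X_1$ constant, and so is constant. The rest points are the vertices and the center. The preceding argument therefore shows that $X(k)$ converges to the only Nash equilibrium, the center $p$. In particular, $g\to0$ and $u=\log(1+r)\to0$.

Let $\hat x$ be a limit point of $x(k)$. Its strategy marginal is $p$. Since $p\cdot f=\bar f=0$,
$$\alpha\sum_{k<K}\sum_{i,a}\hat x_{ia}g_i(k)=-\alpha\sum_{k<K}\sum_{i,a}\beta_az_{ia}(k)=\sum_{i,a}(1-\beta_a)\big(x_{ia}(K-1)-x_{ia}(0)\big).$$
Multiply Equation 9 by $\hat x_{ia}$, sum over types and over $k<K$, and discard the nonnegative $\psi$ terms. Letting $K\to\infty$ with $x(K)\to\hat x$ gives
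$$\sum_{i,a}(1-\beta_a)\left[\hat x_{ia}\log\frac{\hat x_{ia}}{x_{ia}(0)}-\hat x_{ia}+x_{ia}(0)\right]\le0,$$
where $0\log0=0$. Each bracket is nonnegative and vanishes only when $\hat x_{ia}=x_{ia}(0)$. Hence $X(0)=p$. ∎

### 7.6 Proof of Theorem 6

Fix $i$ and momenta $\beta=\beta_a>\gamma=\beta_b$. Put $y(k)=1-X_i(k)$. In this proof $G_i$ and $\Phi$ include the noise, while $f$ and $f^*$ do not.

*Step 1: bounds.* Both $|G_i|$ and $\|\Phi\|_1$ are at most $Cy$. Theorem 1 gives $y(k-j)\le B^{-j/2}y(k)$. Summing geometric series and using Equation 7, we get
$$\|z(k)\|_1+|g_i(k)|+|H_\beta g_i(k)|\le Cy(k). \tag{13}$$

*Step 2: freezing the population.* Fix a block of times $s\le k<s+L$, with $\alpha L\le1$, and write $x=x(s)$ and $y=y(s)$. Define $\tilde z$ and $\tilde g$ by Equation 2 with the same noise, with the population held at $x$, and with $\tilde z(s)=0$. Set $\tilde g=0$ before time $s$. In this step, $o(1)$ tends to zero with $\alpha$, uniformly for fixed $L$.

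Within the block, each frequency changes by a factor $1+o(1)$, and $f(X)$ changes by $o(1)$. Each term of $G_i$ or $\Phi$ is a fitness difference weighted by frequencies, at least one of which belongs to a strategy other than $i$. So both differ from their frozen values by $o(1)y$. By Equation 13, $(N(x(k))-N(x))z(k)=o(1)y$ as well.

Equation 7 now gives $|g_i-\tilde g_i|\le(CB^{k-s}+o(1))y$. Hence
$$|H_\beta g_i(k)-H_\beta\tilde g_i(k)|\le\big(C(k-s+1)B^{k-s}+o(1)\big)y.$$
The sums of squares of these two sequences over the block thus differ by at most $(C+o(1))y^2$, with $C$ independent of $L$.

*Step 3: the frozen cost.* Identify $H_\beta$ with $1/(1-\beta w)$, where $w$ is the backward shift. Put
$$P_l=\sum_cx_{lc}H_{\beta_c},\qquad P=\sum_lP_l,\qquad R_l=\delta_{il}-P_l/P.$$
On $|w|\le B^{-1/2}$ we have $\operatorname{Re}H_{\beta_c}>1/2$. There $|P|\ge1/2$, $|R_l|\le Cy$ and $|R_i|\ge y/C$. By Cauchy's estimate, the Taylor coefficients of $R_l/y$ decay geometrically, uniformly in $x$.

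The frozen velocities sum to zero, so $\sum_lP_l\tilde g_l=0$. Differences of the $\tilde g_l$ are differences of fitness. It follows that $\tilde g_i=\sum_lR_l(f_l+\xi_l)$, with inputs starting at time $s$.

Write $\xi=H_\rho\eta$ from time $s$ on, with $\eta(s)=\xi(s)$. The later $\eta(k)$ are martingale differences with covariance $(1-\rho^2)\operatorname{diag}(\sigma_l^2)$. Conditionally on $\mathcal F_s$, the mean of $H_\beta\tilde g_i(k)$ tends geometrically to $(f_i-f^*)/(1-\beta)$. Its variance is a weighted partial sum of the squared coefficients of the $H_\beta R_lH_\rho$. By Parseval's identity,
$$\mathbb E\left[\frac{1+\beta}2\sum_{k=s}^{s+L-1}(H_\beta\tilde g_i)(k)^2\,\middle|\,\mathcal F_s\right]=L\,\Gamma(\beta)+O(y^2),$$
uniformly in $L$, where
$$\Gamma(\beta)=\kappa(\beta)(f_i-f^*)^2+\frac1\pi\int_0^\pi\kappa(\beta,\omega)\,\Sigma(\omega)\,d\omega,$$
$$\Sigma(\omega)=\frac{1-\rho^2}{|1-\rho e^{\mathrm i\omega}|^2}\sum_l\sigma_l^2|R_l(e^{\mathrm i\omega})|^2 .$$
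The bounds on $R_l$ give $y^2/C\le\Sigma\le Cy^2$.

*Step 4: the sign.* We claim that, uniformly in $x$ and for some $c>0$, the difference $\Gamma(\beta)-\Gamma(\gamma)$ is at least $cy^2$ in cases 1 and 2, and at most $-cy^2$ in case 3.

For case 1, put $t=1-\cos\omega$. On the unit circle,
$$2\operatorname{Re}\big(H_\beta\overline{H_\gamma}\big)=\frac{(1-\beta^2)|H_\beta|^2+(1-\gamma^2)|H_\gamma|^2}{1-\beta\gamma}.$$
So each of $|P|^2$, $|P_l|^2$ and $|P-P_i|^2$ is a nonnegative combination of the functions
$$|H_{\beta_c}|^2=\frac1{(1-\beta_c)^2+2\beta_ct}.$$
These functions are nonincreasing in $t$, and their products with $t$ are increasing. Thus every $|R_l|^2/t$ is a nonincreasing function divided by the increasing function $t|P|^2$. Since $\rho\ge0$, the function $h=\Sigma/t$ is nonincreasing.

Let $\Delta(\omega)=\kappa(\beta,\omega)-\kappa(\gamma,\omega)$. The Poisson integral gives $\frac1\pi\int_0^\pi t\,\kappa(\beta,\omega)\,d\omega=\frac12$ for every $\beta$, so $\int_0^\pi t\Delta\,d\omega=0$. The ratio $\kappa(\beta,\omega)/\kappa(\gamma,\omega)$ is strictly decreasing. Hence $\Delta$ changes sign once, from positive to negative, at some $\omega_0\in(0,\pi)$. Therefore
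$$\int_0^\pi\Delta\,\Sigma\,d\omega=\int_0^\pi\Delta\,t\,\big(h-h(\omega_0)\big)\,d\omega,$$
and the last integrand is nonnegative. It equals $\Delta\cdot(\Sigma-t\,h(\omega_0))$, which is at least a constant times $y^2$ on a fixed interval near zero. The first term of $\Gamma$ is nondecreasing in $\beta$, so the claim follows.

For cases 2 and 3, we have $\partial_\beta\kappa(\beta,\omega)=\frac12+\cos\omega+O(B)$. On the circle, $R_l=(\delta_{il}-X_l)(1+O(B))$. The implied constants here are absolute. Thus
$$\frac{\Gamma(\beta)-\Gamma(\gamma)}{\beta-\gamma}=\big(\tfrac32+O(B)\big)(f_i-f^*)^2+\big(\tfrac12+\rho+O(B)\big)\sum_l\sigma_l^2(\delta_{il}-X_l)^2 .$$
The last sum is at least $\sigma_i^2y^2$, and $|f_i-f^*|\le M_fy/(1-B)$. This proves the claim for small $B$ in both cases.

*Step 5: conclusion.* Let $D_j$ be the increment of
$$\tfrac{1+\beta}2\|H_\beta g_i\|_K^2-\tfrac{1+\gamma}2\|H_\gamma g_i\|_K^2$$
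from $K=jL$ to $K=(j+1)L$, with its sign reversed in case 3. Choose $L$ large and then $\alpha$ small. Steps 1–4 give
$$\mathbb E[D_j\mid\mathcal F_{jL}]\ge\tfrac12cL\,y(jL)^2,\qquad |D_j|\le CL\,y(jL)^2 .$$
Put $Y_J=\sum_{j<J}y(jL)^2$. If $Y_\infty<\infty$, then strategy $i$ fixes.

Almost surely, a square-integrable martingale converges when its predictable quadratic variation is finite, and is of smaller order than that variation otherwise [20]. The martingale part of $\sum_{j<J}D_j$ has variation $O(L^2Y_J)$. So on the event $Y_\infty=\infty$, almost surely $\sum_{j<J}D_j\ge\frac14cLY_J$ for large $J$.

By Equation 13, the error in Lemma 1 is $O(\alpha^3LY_J+\alpha)$. Also, $\Lambda_{iab}$ changes by a bounded amount within each block. For small $\alpha$ it follows that $\Lambda_{iab}\to-\infty$ in cases 1 and 2, which forces $x_{ia}\to0$. In case 3, $\Lambda_{iab}\to+\infty$, which forces $x_{ib}\to0$. Applying this to all $i$ and all $a>b$ proves the three statements.

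Finally, suppose that strategy $i$ fixes and that $\mu=f_l(e_i)-f_i(e_i)>0$ for some $l$. By Equation 13, $g_l(k)-\xi_l(k)+\xi_i(k)\to\mu$. The time averages of $\xi$ tend to zero almost surely, by the same martingale law. Lemma 1 then gives
$$\liminf_{K\to\infty}\frac{1-\beta_1}{K}\log x_{l1}(K)\ge\alpha\mu-C\alpha^2.$$
For small $\alpha$ the right side is positive, contradicting $x_{l1}\le1$. ∎
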